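# How Much Exploration Does Nonparametric Bayesian Optimization Need? A Square-Root Law for the Spatial Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies Bayesian optimization with the infinite Gaussian process (∞-GP), a spatial Dirichlet process mixture that models the whole reward distribution. We determine, up to subpolynomial factors, how often an input must be sampled before the posterior learns its expected reward. Out of $n$ adaptive evaluations, slightly more than $\sqrt n$ suffice for all rewards with stretched-exponential tails. For noise of regularity index $r$, the exact threshold is $n^{1/(r+2)}$. Below it the posterior *freezes*: it ignores the data at that input and concentrates on the kriging extrapolation from the heavily sampled inputs. More data at one input can therefore destroy consistency at another. As a consequence, Thompson sampling on a slowly refining grid, with exploration probability $n^{-\lambda}$, is no-regret for every continuous objective if $\lambda<1/2$, and can have linear regret for every $\lambda>1/2$. A misspecified classical Gaussian process is no-regret on the same problems for every $\lambda\in(0,1)$.

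## 1. Introduction

Bayesian optimization (BO) selects expensive evaluations using a probabilistic surrogate of the reward. The usual surrogate is a Gaussian process (GP) with Gaussian noise. When rewards are skewed or heavy-tailed, it is natural to place a prior on the reward distribution as well.

Zhang, Ren and Peng (2026), hereafter ZRP, do so with the ∞-GP, an infinite mixture of GP surfaces whose weights are shared by all inputs. They combine it with Thompson sampling (TS) and force a random query with probability of order $n^{-\lambda}$. Their Theorem 2(a) asserts sublinear regret for every $\lambda\in(0,1)$. Its proof rests on a decoupling step, their Lemma 2, according to which sharing surfaces across inputs cannot slow down learning at any one input.

A successful optimizer samples very unevenly, so this step raises a basic question. *How many of the $n$ evaluations must an input receive before the posterior learns its expected reward?*

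We show that the answer is a power of $n$, and we identify the power. To fit a non-Gaussian density at a heavily sampled input, the posterior shrinks the mixture bandwidth $\tau$ and spreads its mass over roughly $1/\tau$ or more surfaces. The same weights then apply everywhere. Each observation at another input can move only one surface. Far fewer than $1/\tau$ such observations therefore move a negligible share of the mass, while the remaining surfaces average out to the prior extrapolation. Table 1 summarizes the resulting thresholds.

**Table 1.** Critical sample sizes, up to factors $n^{o(1)}$, and critical exploration exponents.

| Surrogate | Noise | Samples needed at an input | Critical $\lambda$ |
|---|---|---|---|
| ∞-GP, inverse-Gamma $\tau^2$ | Exponential | $n^{1/3}$ | $2/3$ |
| ∞-GP, inverse-Gamma $\tau^2$ | Index $r$ | $n^{1/(r+2)}$ | $(r+1)/(r+2)$ |
| **∞-GP, inverse-Gamma $\tau^2$** | **Worst case** | $n^{1/2}$ | $1/2$ |
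| ∞-GP, inverse-Gamma $\tau$ | Worst case | $n$ | $0$ |
| Classical GP | Worst case | $1$ | Every $\lambda<1$ works |

Our positive result requires no density or smoothness assumption on the noise. Our negative results show that the decoupling step fails. They contradict the conclusion of ZRP's Theorem 2(a) for the model studied here, which differs from theirs in restricting the hyperparameters other than $\tau$ to a compact set.

### 1.1. Related Works

The ∞-GP is a single-weights dependent Dirichlet process (MacEachern 1999, De Iorio et al. 2004, Gelfand et al. 2005), a standard prior for conditional distributions. Barrientos et al. (2012) establish large support for such priors, and Pati et al. (2013) prove consistency in an integrated metric under i.i.d. inputs. These results do not control an input whose share of the sample vanishes.

The closest statistical work is Catalano et al. (2022). For hierarchical Dirichlet mixtures, they obtain upper bounds on contraction rates that deteriorate when group sizes are unbalanced. We prove actual inconsistency for the single-weights model, identify the wrong limit, and give a matching positive result under adaptive sampling.

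Bayesian inconsistency has well-known examples (Diaconis and Freedman 1986). In a recent one, Linero (2026) shows that learning the concentration parameter of an unsmoothed Dirichlet process can pull the posterior toward its baseline. Here that parameter may be fixed, and the data at each input would give a consistent posterior if analyzed alone.

Dirichlet process priors have been used for bandits by Urteaga and Wiggins (2018) and Vashishtha and Maillard (2025), and for BO by Y. Zhang et al. (2026). Phan et al. (2019) show that approximate inference can give TS linear regret and that forced exploration can repair it. Our failure occurs with exact inference and polynomially many forced queries.

Section 2 introduces the model. Section 3 establishes the threshold between learning and freezing, and Section 4 derives the regret results. The proofs are in the Appendix.

## 2. Problem Formulation and Background

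Let $\mathcal X\subset\mathbb R^d$ be compact. A query at $x_i$ returns $y_i=\mu^*(x_i)+\epsilon_i$. Given the past, its law depends only on $x_i$ and has mean $\mu^*(x_i)$. Let $\mathcal H_n$ be the first $n$ observations. Let $N_x$ and $\bar y_x$ be the number and the average of those taken at $x$. The cumulative regret is
$$\mathcal R_n=\mathbb E\sum_{i\le n}\big(\max_{\mathcal X}\mu^*-\mu^*(x_i)\big).$$

**Assumption 1.** The objective $\mu^*$ is continuous. There are $a_1,a_2>0$ such that $\mathbb P(|y|>t\mid x)\le a_1\exp(-t^{a_2})$ for all $x\in\mathcal X$ and $t>0$.

### 2.1. The ∞-GP Surrogate Model

Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. The surrogate density and its mean are
$$f_{G,\tau}(y\mid x)=\sum_{l\ge1}w_l\,\varphi_\tau(y-\theta_l(x)),\qquad \mu_G(x)=\sum_{l\ge1}w_l\theta_l(x).$$
Here $G=\sum_lw_l\delta_{\theta_l}$ is a Dirichlet process. Its weights are $w_l=V_l\prod_{j<l}(1-V_j)$, with independent $V_j\sim\mathrm{Beta}(1,\nu)$. Its surfaces are $\theta_l(x)=\beta^\top x+\xi_l(x)$. The $\xi_l$ are independent centered GPs with covariance $\sigma^2\rho$, where
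$$\rho(x,x')=\exp\Big(-\sum_{k\le d}\phi_k(x^{(k)}-x'^{(k)})^2\Big).$$

The hyperparameter $\Theta=(\beta,\sigma^2,\phi,\nu)$ has any prior with compact support in $\mathbb R^d\times(0,\infty)^{d+2}$. Independently,
$$\tau^{-\kappa}\sim\mathrm{Gamma}(a_\tau,b_\tau),\qquad\kappa\ge1.$$
The standard choice, used by ZRP and in the abstract, is $\kappa=2$. We write $\Pi$ for the prior and $\Pi(\cdot\mid\mathcal H_n)$ for the posterior.

### 2.2. ∞-GP Thompson Sampling

Throughout, $n^{o(1)}$ denotes a deterministic subpolynomial factor that does not depend on the sampling policy.

**Definition 1 (Slow Grid).** Finite sets $\mathcal X_0\subset\mathcal X_1\subset\cdots$ with dense union in $\mathcal X$ form a *slow grid* if $|\mathcal X_n|\le n^{o(1)}$ and the smallest eigenvalue of $\rho(\mathcal X_n,\mathcal X_n)$ is at least $1/n^{o(1)}$, uniformly over the support of $\phi$.

If $\mathcal X$ is finite, we take $\mathcal X_n=\mathcal X$. In general, $\rho$ is strictly positive definite, so adding the points of a dense sequence slowly enough gives a slow grid.

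Fix $C_1\in[0,1]$ and $\lambda\in(0,1)$. Given $\mathcal H_n$, the policy **∞-GP-TS** acts as follows.

- **Exploration.** With probability $C_1(n+1)^{-\lambda}$, it queries a uniform point of $\mathcal X_n$.
- **Exploitation.** Otherwise, it draws $G$ from the posterior and queries a maximizer of $\mu_G$ over $\mathcal X_n$.

The *undiscretized* policy uses $\mathcal X$ in place of $\mathcal X_n$.

**Remark 1.** Drawing the expected reward $\mu_G$ is the rule analyzed in ZRP's regret proof. Their Algorithm 1 instead maximizes a single sampled surface, and their implementation truncates the mixture. We do not study those variants.

An event holds *with overwhelming probability* (w.o.p.) if, for every $k$, it fails with probability at most $C_kn^{-k}$, where $C_k$ does not depend on the policy. The probability is over $\mathcal H_n$ and one posterior draw.

### 2.3. Regularity of the Noise

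Let $\mathcal M_\tau$ be the class of densities $\varphi_\tau*H$, where $H$ is a probability measure on $\mathbb R$. These classes grow as $\tau$ decreases. Write $\delta_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Assumption 2 (on a set $A\subset\mathcal X$).** At every $x\in A$, the noise has the same density $f_0$. It belongs to $L^p$ for some $p\in(1,\infty]$ and has *index* $r\in(0,\infty)$, meaning that
$$D(\tau):=\inf_{g\in\mathcal M_\tau}\delta_H^2(f_0,g)=\tau^{r+o(1)}\quad\text{as }\tau\to0.$$

The critical exponent will be
$$\gamma^*=\frac1{r+\kappa}.$$

**Proposition 1 (Examples).** *The following densities satisfy Assumption 2 with index $r$:*

*(i) the centered Gamma and Weibull densities with shape $r\in(0,2]$;*

*(ii) $f_0(y)\propto\varphi_1(y)\big(1+c\sum_{k\ge1}2^{-kr/2}\cos(2^ky)\big)$, for $r\in(0,2)$ and small $c>0$.*

The proof is in Appendix EC.6. The densities in (ii) are Hölder continuous, and their ratio to the standard normal density can be made uniformly close to one.

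## 3. Theoretical Analysis: Learning Versus Freezing

Assumption 1 is in force from now on. The results of this section hold for every sampling policy.

### 3.1. Learning Above the Threshold

**Theorem 1 (Learning).** *Suppose the queries lie on a slow grid. Put $\bar\gamma=\gamma^*$ if Assumption 2 holds on $\mathcal X$, and $\bar\gamma=1/\kappa$ otherwise. For every $\eta>0$, w.o.p.,*
$$N_x\big(\mu_G(x)-\mu^*(x)\big)^2\le n^{\bar\gamma+\eta}\qquad\text{for all }x\in\mathcal X_n.$$

The usual comparison with the true likelihood pays the prior cost $\tau^{-\kappa}$ of a small bandwidth, which is too large to give this bound when $\kappa>1$. We instead condition on $\tau$ and compare with the maximum likelihood at that bandwidth. This costs only about $1/\tau$ and gives a statement about every data sequence.

**Lemma 1 (Central Lemma).** *Suppose $x_i\in\mathcal X_n$ and $|y_i|\le n^{o(1)}$ for all $i\le n$. Let $n$ be large and $\log^2n\le s\le\sqrt n$. With posterior probability at least $1-e^{-s}$,*
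$$N_x\big(\mu_G(x)-\bar y_x\big)^2\le n^{o(1)}\,s\,(s+1/\tau)\qquad\text{for all sampled }x.$$

The key observation is that $\mathcal M_\tau$ is closed under exponential tilting. A mixture whose mean is far from $\bar y_x$ can thus be improved within its own class. Lemma 1 and Theorem 1 are proved in Appendix EC.2.

### 3.2. Freezing Below the Threshold

We first locate the bandwidth and show that no small collection of surfaces carries much weight. The proof is in Appendix EC.3.

**Lemma 2 (Bandwidth and Weights).** *Suppose the queries lie on a slow grid on which Assumption 2 holds, and fix $\eta>0$. W.o.p., the posterior gives probability at least $1-\exp(-n^{\gamma^*})$ to the event that*
$$n^{-\gamma^*-\eta}\le\tau\le n^{-\gamma^*+\eta}\tag{1}$$
*and that every finite set $T$ of indices satisfies*
$$\sum_{l\in T}w_l\le C\big(|T|\,n^{-\gamma^*+\eta}\big)^{1-1/p}+4n^{-r\gamma^*+\eta}.\tag{2}$$

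For a finite set $A$, define the kriging extrapolation of a function $g$ from $A$ by
$$\mathcal Kg(x)=\beta^\top x+\rho(x,A)\,\rho(A,A)^{-1}\big(g(a)-\beta^\top a\big)_{a\in A},$$
using the sampled hyperparameters.

**Theorem 2 (Freezing).** *Let Assumption 2 hold on a finite nonempty set $A$, and fix $0<\gamma<\gamma^*$. There is $c>0$ such that, w.o.p., the following hold whenever at most $n^\gamma$ of the first $n$ queries lie outside $A$.*

*(a) If the queries lie on a slow grid that eventually contains $A$, then*
$$\max_{x\in\mathcal X_n}|\mu_G(x)-\mathcal K\mu_G(x)|\le n^{-c}.$$

*(b) If the queries are arbitrary, $f_0$ is bounded and $r\ge1$, then*
$$|\mu_G(x)-\mathcal K\mu_G(x)|\le n^{-c}\operatorname{dist}(x,A)\qquad\text{for all }x\in\mathcal X.$$

*In both cases, $|\mu_G-\mu^*|\le n^{-c}$ at a most frequently sampled point of $A$.*

The proof is in Appendix EC.4. Outside $A$, the rewards need only satisfy Assumption 1. The two theorems give the following dichotomy.

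**Corollary 1 (Sharp Consistency Threshold).** *Let $\mathcal X=\{a,b\}$, let $\beta=0$, and let $\phi$ be fixed. Suppose Assumption 2 holds on $\mathcal X$. Take $\lfloor n^\gamma\rfloor$ of the $n$ observations at $b$, where $0<\gamma<1$. Then, in probability,*
$$\mu_G(b)\longrightarrow\begin{cases}\mu^*(b),&\gamma>\gamma^*,\\ \rho(a,b)\,\mu^*(a),&\gamma<\gamma^*.\end{cases}$$

In the second case the limit does not depend on the rewards at $b$, although their number grows polynomially. By Theorem 1, discarding the data at $a$ would restore consistency.

**Remark 2 (Other Baselines).** On a finite $\mathcal X$, the proofs of Theorems 1 and 2(a) use only that the baseline is Gaussian, with mean and positive definite covariance in a compact set. They therefore apply to single-weights models for grouped data with any such baseline, with $\mathcal K$ the Gaussian conditional mean.

## 4. Regret Analysis for General Rewards

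A frozen posterior has almost no uncertainty left to drive exploration. TS then keeps sampling $A$, which shrinks $\tau$ further and raises the threshold. Forced exploration reliably breaks this cycle if it outgrows the threshold.

**Theorem 3 (Regret).** *Run TS on a slow grid.*

*(a) If $C_1>0$ and $\lambda<1-\bar\gamma$, then ∞-GP-TS has $\mathcal R_n=o(n)$. If $\mathcal X$ is finite, then $\mathcal R_n=O(n^{1-\lambda})$.*

*(b) Let Assumption 2 hold at a grid point $a$, and let $\lambda>1-\gamma^*$ or $C_1=0$. Suppose that either*

- *the model has no trend ($\beta=0$) and $\mu^*(a)>0$, or*
- *$\mathcal X$ is finite and $\mu^*(a)\ge M$, where $M$ depends only on $\mathcal X$ and the prior.*

*Then, with positive probability, all but finitely many exploitation rounds of ∞-GP-TS query $a$. If $a$ is not optimal, then $\liminf_n\mathcal R_n/n>0$.*

*(c) Replace the ∞-GP by a single GP surface with a fixed working noise variance. Then the conclusions of (a) hold for every $C_1>0$ and $\lambda\in(0,1)$.*

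Without a trend, every grid point whose value exceeds the prior mean can thus trap the algorithm, however large its optimality gap. Letting $r\to0$ in Proposition 1 gives the universal threshold.

**Corollary 2 (Square-Root Law).** *Suppose $\mathcal X$ has at least two points, and either $\mathcal X$ is finite or $\beta=0$. Let $C_1>0$. If $\lambda<1-1/\kappa$, then ∞-GP-TS is no-regret on every instance satisfying Assumption 1. If $\lambda>1-1/\kappa$, it has linear regret on an instance with a Lipschitz objective and i.i.d. sub-Gaussian noise with a Hölder density. For $\kappa=2$, the threshold is $\lambda=1/2$.*

The failure persists on a continuum, with a trend and without discretization.

**Theorem 4 (Failure Without Discretization).** *Let $\mathcal X=[-\ell,\ell]$, with $2\phi\ell^2<1$ on the support of $\phi$. Let Assumption 2 hold at both endpoints, with $f_0$ bounded and $r\ge1$. Let $\lambda>1-\gamma^*$ or $C_1=0$. There is $M$, depending only on $\ell$ and the prior, with the following property. If $\mu^*(\pm\ell)\le-M$, then with positive probability every exploitation round of undiscretized ∞-GP-TS queries an endpoint.*

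For example, take $\kappa=2$, the concave objective $\mu^*(x)=-M-x^2$, and centered exponential noise. The regret is linear for every $\lambda>2/3$. The proof also applies when queries are rounded to any grids containing the endpoints, including grids of polynomial size as in ZRP. Theorems 3 and 4 are proved in Appendix EC.5.

**Remark 3 (Choice of the Bandwidth Prior).** The choice $\kappa=1$ gives near-minimax univariate density estimation (Shen et al. 2013). By Corollary 2, no polynomially decaying exploration schedule makes it universally no-regret. Conversely, suppose the prior of $\tau$ has compact support in $(0,\infty)$. Then Lemma 4 below is unnecessary, and the proofs of Theorems 1 and 3(a) give $\bar\gamma=0$. Confining the bandwidth in this way makes every $\lambda\in(0,1)$ safe.

## 5. Concluding Remarks

In a mixture with shared weights, $n$ observations at one input outweigh up to about $n^{\gamma^*}$ observations at the others. This gives a sharp consistency threshold for the spatial Dirichlet process and a sharp exploration threshold for TS.

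The results have limitations. We do not treat the critical exponents themselves or hyperpriors with noncompact support. On a continuum, the no-regret result uses a slow grid and gives no polynomial rate. Finally, the trapping probability from a cold start is shown only to be positive. The proof does show that it tends to one as the number of initial replications at the trap grows.

# Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

## EC.1. Preparatory Lemmas

Put $R=\exp\sqrt{\log n}$. By Assumption 1, w.o.p. $|y_i|\le R$ and $|\epsilon_i|\le R$ for all $i\le n$. Clipping a reward at $\pm R$ changes its mean by a superpolynomially small amount. Apply Hoeffding's inequality to the first $N$ clipped rewards at $x$, and take a union bound over $x\in\mathcal X_n$ and $N\le n$. This gives, w.o.p.,
$$N_x(\bar y_x-\mu^*(x))^2\le n^{o(1)}\quad\text{for all sampled }x\in\mathcal X_n.\tag{3}$$

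Define
$$L(G,\tau)=\prod_{i\le n}f_{G,\tau}(y_i\mid x_i),\qquad \hat L(\tau)=\prod_{x\in\mathcal X_n}\ \sup_{g\in\mathcal M_\tau}\prod_{i:x_i=x}g(y_i),$$
$$Z(\tau)=\int L(G,\tau)\,d\Pi(G),\qquad Z=\int Z(\tau)\,d\Pi(\tau).$$
Lemmas 3–5 are deterministic. They assume only that $x_i\in\mathcal X_n$ and $|y_i|\le R$, for some $1\le R\le n^{o(1)}$.

**Lemma 3.** *For all $\tau\ge n^{-2}$, we have $\log(\hat L(\tau)/Z(\tau))\le n^{o(1)}(1+1/\tau)$.*

*Proof.* For each $x\in\mathcal X_n$, fix any $g_x=\varphi_\tau*H_x$.

*Step 1: A density floor.* Move the mass of $H_x$ outside $[-R,R]$ to the nearest endpoint. This does not decrease the density on $[-R,R]$. Then mix in the uniform law on $[-R,R]$ with weight $1/n$. On $[-R,R]$, the new density $\tilde g_x$ satisfies
$$\tilde g_x\ge(1-1/n)g_x,\qquad \tilde g_x\ge\underline g:=\frac{c}{n(R+\tau)}.$$
Note that $\tau\underline g\ge n^{-3-o(1)}$.

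*Step 2: Moment matching,* as in Ghosal and van der Vaart (2007). Cut $[-R,R]$ into $\lceil2R/\tau\rceil$ intervals of length at most $\tau$, and put $k=\lceil10\log_2n\rceil$. By Carathéodory's theorem, the mixing measure on each interval can be replaced by at most $k$ atoms in its closure with the same moments of orders $0,\dots,k-1$.

Fourier inversion gives $\|\varphi_\tau^{(k)}\|_\infty\le k!\,\tau^{-k-1}$. Taylor expansion about the midpoints then shows that the density changes by at most $2^{1-k}/\tau\le\underline g/n$.

*Step 3: Common weights.* Couple these discrete laws through their quantile functions. The result is a law $\sum_{j\le S}p_j\delta_{v_j}$ on $[-R,R]^{\mathcal X_n}$ with the given marginals, with all $p_j>0$, and with
$$S\le|\mathcal X_n|\,k\,\lceil2R/\tau\rceil\le n^{o(1)}(1+1/\tau).$$

*Step 4: Prior mass.* Put $\delta=n^{-10}$. Consider the event that, for every $j\le S$,
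$$\Big|V_j-\frac{p_j}{p_j+\dots+p_S}\Big|\le\delta,\qquad\max_{x\in\mathcal X_n}|\theta_j(x)-v_j(x)|\le\delta.$$
Given $\Theta$, each condition on $V_j$ has probability at least $c\delta^{\max(1,\nu)}$. By Definition 1, the density of $\theta_j|_{\mathcal X_n}$ is at least $\exp(-n^{o(1)})$ on $[-R-1,R+1]^{\mathcal X_n}$. The event therefore has probability at least $\exp(-Sn^{o(1)})$.

On this event $|w_j-p_j|\le j\delta$. Each density decreases by at most a further $S^2\delta/\tau+\delta/\tau^2\le\underline g/n$. Hence $f_{G,\tau}(\cdot\mid x)\ge(1-3/n)g_x$ on $[-R,R]$, and $L(G,\tau)\ge e^{-4}\prod_ig_{x_i}(y_i)$. Integrate over the event and take the supremum over the $g_x$. ∎

**Lemma 4.** *Let $\tau_-=(n\log^2n)^{-1/\kappa}$, which is at least $n^{-2}$. Then*
$$\frac1Z\int_{\tau<\tau_-}\tau^{-2n}\,d\Pi(\tau)\le e^{-n},\qquad \Pi(\tau\notin[\tau_-,18R]\mid\mathcal H_n)\le e^{-n/2}.$$

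*Proof.* For $\tau\in[R,2R]$, we have $\hat L(\tau)\ge\prod_i\varphi_\tau(y_i)\ge(9R)^{-n}$. This interval has prior mass at least $cR^{-\kappa a_\tau}$. Lemma 3 therefore gives $Z\ge(9R)^{-n}\exp(-n^{o(1)})$.

The integral in the first claim equals
$$C\int_{n\log^2n}^\infty u^{2n/\kappa+a_\tau-1}e^{-b_\tau u}\,du\le\exp(-cn\log^2n),$$
which proves that claim. Since $L\le\tau^{-n}$, the claim also bounds the posterior mass of $\{\tau<\tau_-\}$. The posterior mass of $\{\tau>18R\}$ is at most $(18R)^{-n}/Z\le2^{-n}\exp(n^{o(1)})$. ∎

Let $z_i$ be the latent label of the surface that generates observation $i$ in the surrogate model.

**Lemma 5.** *Given $\mathcal H_n$ and $(w,z,\tau,\Theta)$, the vectors $\theta_l|_{\mathcal X_n}$ are independent and Gaussian. Their covariances are dominated by the prior covariance $\Sigma$. Their means $\hat\theta_l$ satisfy $\|\hat\theta_l\|_\infty\le n^{o(1)}$, uniformly in $l$ and in the conditioning.*

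*Proof.* The first two claims follow from Gaussian conjugacy. Let $\theta_0$ be the trend vector, and let $n_{lx}$ count the observations at $x$ with label $l$. Let $v(x)$ be their average, or $\theta_0(x)$ if there are none. The mean $\hat\theta_l$ minimizes the quadratic form on the left below, so comparison with $v$ gives
$$(\hat\theta_l-\theta_0)^\top\Sigma^{-1}(\hat\theta_l-\theta_0)+\sum_x\frac{n_{lx}}{\tau^2}(\hat\theta_l(x)-v(x))^2\le(v-\theta_0)^\top\Sigma^{-1}(v-\theta_0)\le n^{o(1)}.\tag{4}$$
Finally, every vector $u$ satisfies $u(x)^2\le\sigma^2u^\top\Sigma^{-1}u$. ∎

## EC.2. Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* By Lemma 4, we may restrict to $n^{-2}\le\tau\le18R$.

*Step 1: Tails of a posterior draw.* Choose $B=n^{o(1)}$ that bounds the means in Lemma 5 and satisfies $\sigma^2+(18R)^2\le B^2/4$. A Gaussian variable $Y$ with $|\mathbb EY|\le B$ and variance at most $B^2/4$ has $\mathbb E\exp(Y^2/(4B^2))\le2$. Thus
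$$Q_x=\int e^{y^2/(4B^2)}f_{G,\tau}(y\mid x)\,dy$$
has conditional posterior mean at most $2$. Except with probability $2|\mathcal X_n|e^{-2s}$, we have $Q_x\le e^{2s}$ for all $x$. Jensen's inequality then gives $\int e^{y^2/(8sB^2)}f_{G,\tau}(y\mid x)\,dy\le e$.

If $\mathbb Ee^{Y^2/K^2}\le e$, then $\log\mathbb Ee^{t(Y-\mathbb EY)}\le CK^2t^2$ for all real $t$ (Vershynin 2018, Proposition 2.5.2 and Lemma 2.6.8). Hence $M_x(t)=\int e^{ty}f_{G,\tau}(y\mid x)\,dy$ satisfies
$$\log M_x(t)\le t\mu_G(x)+CsB^2t^2.\tag{5}$$

*Step 2: Tilting.* This step quantifies the classical fact that a maximum likelihood Gaussian mixture matches the sample mean (Lindsay 1995). The identity
$$e^{ty}\varphi_\tau(y-u)=e^{tu+t^2\tau^2/2}\varphi_\tau(y-u-t\tau^2)$$
shows that $e^{ty}f_{G,\tau}(y\mid x)/M_x(t)$ belongs to $\mathcal M_\tau$. Using this density at $x$ and leaving the other inputs unchanged gives
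$$N_x\big(t\bar y_x-\log M_x(t)\big)\le\log\big(\hat L(\tau)/L(G,\tau)\big).\tag{6}$$

Given $\tau$, Bayes' formula assigns posterior probability at most $e^{-2s}$ to $\{L(G,\tau)\le e^{-2s}Z(\tau)\}$. Outside this event, Lemma 3 bounds the right side of (6) by $2s+n^{o(1)}(1+1/\tau)$. Inserting (5) and optimizing over $t$ gives
$$N_x(\bar y_x-\mu_G(x))^2\le CsB^2\big(2s+n^{o(1)}(1+1/\tau)\big).$$
The total exceptional probability is at most $(2|\mathcal X_n|+1)e^{-2s}+e^{-n/2}\le e^{-s}$. ∎

*Proof of Theorem 1.* Combine (3) with Lemma 1 at $s=\log^2n$. Bound $1/\tau$ by Lemma 4 in general, and by Lemma 2 under Assumption 2. ∎

## EC.3. Proof of Lemma 2

Put
$$\tau_0=n^{-\gamma^*},\qquad q=n^{\kappa\gamma^*}=n^{1-r\gamma^*}\ge n^{\gamma^*},\qquad L^*=\prod_{i\le n}f_0(\epsilon_i).$$
By Markov's inequality, a nonnegative variable is w.o.p. at most $e^{\log^2n}$ times its mean. We use this repeatedly.

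*Step 1: A lower bound on $Z$.* Choose $g_0\in\mathcal M_{\tau_0}$ with $\delta_H^2(f_0,g_0)\le2D(\tau_0)$. Set $g=(1-1/n)g_0+\varphi_R/n$, which belongs to $\mathcal M_{\tau_0}$. By convexity, $h^2:=\delta_H^2(f_0,g)$ satisfies $nh^2\le qn^{o(1)}$.

W.o.p., $g(\epsilon_i)\ge c/(nR)$ for all $i$. Since $f_0\in L^p$, Markov's inequality also gives $f_0(\epsilon_i)\le e^{\log^2n}$ for all $i$, w.o.p. Thus $(f_0/g)(\epsilon_i)\le e^{\Lambda}$, where $\Lambda=2\log^2n$.

We truncate the likelihood ratio, in the spirit of Wong and Shen (1995). Let
$$v_i=\max\big\{\sqrt{(g/f_0)(\epsilon_i)},\,e^{-\Lambda/2}\big\},\qquad \alpha=2/\Lambda.$$
For $v\ge e^{-\Lambda/2}$,
$$v^{-\alpha}\le1+\alpha(1-v)+8(1-v)^2.$$
This follows from Taylor's theorem when $v\ge1/2$, and from $v^{-\alpha}\le e<3$ otherwise. Moreover, $\mathbb E(1-v_i)\le h^2/2$ and $\mathbb E(1-v_i)^2\le h^2$.

The $\epsilon_i$ are i.i.d., so $\mathbb E\prod_iv_i^{-\alpha}\le e^{9nh^2}$. The truncation is w.o.p. inactive. Hence, w.o.p.,
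$$\prod_ig(\epsilon_i)\ge L^*\exp(-qn^{o(1)}).$$

For $\tau\in[\tau_0/2,\tau_0]$, every translate of $g$ lies in $\mathcal M_\tau$, so $\hat L(\tau)\ge\prod_ig(\epsilon_i)$. This interval has prior mass at least $e^{-Cq}$. Lemma 3 yields, w.o.p.,
$$Z\ge L^*\exp(-qn^{o(1)}).\tag{7}$$

*Step 2: Small bandwidths.* Fix a small $\eta'>0$ and put $\tau_1=n^{-\gamma^*-\eta'}$. Under any policy, $\mathbb E[L(G,\tau)/L^*]\le1$ for fixed $(G,\tau)$. Also, $\Pi(\tau<\tau_1)\le C\exp(-cqn^{\kappa\eta'})$. By Fubini's theorem, Markov's inequality and (7), w.o.p. the posterior mass of $\{\tau<\tau_1\}$ is at most $e^{-2q}$.

*Step 3: Hellinger distance.* We use the square-root device of Walker and Hjort (2001). Since $\mathbb E[Z(\tau_1)/L^*]\le1$, Lemma 3 shows that, w.o.p., for all $G$ and all $\tau\ge\tau_1$,
$$L(G,\tau)\le\hat L(\tau_1)\le L^*\exp(qn^{\eta'+o(1)}).\tag{8}$$
Let
$$W(G,\tau)=\sum_{i\le n}\delta_H^2\big(f_{G,\tau}(\cdot\mid x_i),\,f_0(\cdot-\mu^*(x_i))\big).$$
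Two densities satisfy $\int\sqrt{fg}=1-\delta_H^2(f,g)/2$. Successive conditioning therefore gives $\mathbb E[(L/L^*)^{1/2}e^{W/2}]\le1$ for fixed $(G,\tau)$.

Write $L/L^*$ as a product of two square roots and bound one of them by (8). We obtain, w.o.p.,
$$\int_{\tau\ge\tau_1,\ W>qn^{2\eta'}}\frac L{L^*}\,d\Pi\le\exp\big(qn^{\eta'+o(1)}-qn^{2\eta'}/2\big).$$
By (7), this set also has posterior mass at most $e^{-2q}$.

*Step 4: Conclusions.* Outside the two exceptional sets, $\tau\ge\tau_1$ and some queried $x$ has squared Hellinger error at most $\omega=n^{-r\gamma^*+2\eta'}$. Thus $D(\tau)\le\omega$. Since $D$ is nondecreasing, Assumption 2 forces $\tau\le n^{-\gamma^*+3\eta'/r}$.

For any two laws $P,Q$ and any set $I$,
$$P(I)\le2Q(I)+2\delta_H^2(P,Q).\tag{9}$$
Take $I=\bigcup_{l\in T}[\theta_l(x)-\tau,\theta_l(x)+\tau]$. Its probability under $f_{G,\tau}(\cdot\mid x)$ is at least $\frac12\sum_{l\in T}w_l$. By Hölder's inequality, its true probability is at most $\|f_0\|_p(2|T|\tau)^{1-1/p}$. Hence
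$$\sum_{l\in T}w_l\le4\|f_0\|_p(2|T|\tau)^{1-1/p}+4\omega.$$
Taking $\eta'$ small enough proves (1) and (2). ∎

## EC.4. Proof of Theorem 2

We work on the event that all $|y_i|\le R$ and that $m\le n^\gamma$ queries lie outside $A$. Let $\Pi_A$ be the prior reweighted by the likelihood of the observations in $A$ alone, and normalized.

Listed in order, those observations come from a randomized policy on the constant grid $A$. We may extend that policy arbitrarily to $n$ observations. Apply Lemma 2 at each sample size in $[n/2,n]$ and take a union bound. After adjusting $\eta$, we find that, w.o.p.,
$$\Pi_A\big(\text{(1) or (2) fails}\big)\le\exp\big(-(n/2)^{\gamma^*}\big).\tag{10}$$

**Lemma 6 (Transfer).** *Every event $E$ determined by $(w,\theta,\tau,\Theta)$ satisfies*
$$\Pi(E\mid\mathcal H_n)\le\exp(n^{\gamma+o(1)})\big(\Pi_A(E)+e^{-n/2}\big).$$

*Proof.* Let $L_{\rm out}$ be the likelihood of the other $m$ observations. Then
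$$\Pi(E\mid\mathcal H_n)=\frac{\int_EL_{\rm out}\,d\Pi_A}{\int L_{\rm out}\,d\Pi_A}.$$
We have $L_{\rm out}\le\tau^{-m}$. Split the numerator at $\tau=n^{-2}$ and use the first claim of Lemma 4 at sample size $n-m\ge n/2$. This bounds the numerator by $n^{2m}\Pi_A(E)+e^{-n/2}$.

For the denominator, condition on $\tau$, on $\Theta$, and on the latent surfaces of the observations in $A$. Further surfaces drawn from $G$ follow the Pólya urn of Blackwell and MacQueen (1973). With probability at least $(\nu/(\nu+n))^m$, the next $m$ are all fresh independent draws from the baseline. The conditional mean of $L_{\rm out}$ is therefore at least
$$\prod_{i:x_i\notin A}\frac\nu{\nu+n}\,\varphi_{\sqrt{\sigma^2+\tau^2}}(y_i-\beta^\top x_i).$$
This is at least $\exp(-mn^{o(1)})$ when $\tau\le18R$. By Lemma 4, that event has $\Pi_A$-probability at least $1/2$. ∎

Set $\psi_l=\theta_l-\mathcal K\theta_l$, so that
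$$\mu_G-\mathcal K\mu_G=\sum_lw_l\psi_l.$$
Under the prior, given $\Theta$, each $\psi_l$ is a centered GP that vanishes on $A$ and is independent of $\theta_l|_A$.

*Proof of (a).* By (10) and Lemma 6, (1) and (2) hold w.o.p. under the full posterior. Take $\eta$ small. For some $c>0$, every set of at most $n^\gamma$ surfaces then has total weight at most $n^{-3c}$.

Condition on $(w,z,\tau,\Theta)$, and let $T=\{z_i:x_i\notin A\}$, so that $|T|\le n^\gamma$. For $l\notin T$, the likelihood does not involve $\psi_l$, which remains centered. For $l\in T$, Lemma 5 bounds the mean of $\psi_l(x)$ by $n^{o(1)}$, because the kriging weights from the fixed set $A$ are bounded. Every $\psi_l(x)$ has conditional variance at most $\sigma^2$.

Thus $\sum_lw_l\psi_l(x)$ is conditionally Gaussian. Its mean is at most $n^{-3c+o(1)}$ in absolute value, and its variance is at most $\sigma^2\max_lw_l\le Cn^{-3c}$. A Gaussian tail bound and a union bound over $\mathcal X_n$ prove (a).

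A most frequently sampled point of $A$ has $N_x\ge n/(2|A|)$. The last claim of the theorem follows from Lemma 1 with $s=\log^2n$, together with (1), (3) and $\gamma^*<1$.

*Proof of (b).* Here $p=\infty$ and $r\ge1$, so (2) gives
$$\sum_lw_l^2\le\max_lw_l\le Cn^{-\gamma^*+\eta}.$$
Under $\Pi_A$, given $(w,\Theta)$, the $\psi_l$ keep their prior law. Hence $\sum_lw_l\psi_l$ has the law of $(\sum_lw_l^2)^{1/2}\psi_1$.

The process $\xi_1$ is a rescaling of one fixed smooth GP, with scales in a compact set. Fernique's theorem in $C^1$ therefore gives $\mathbb P(\operatorname{Lip}(\psi_1)>t)\le Ce^{-t^2/C}$, uniformly in $\Theta$. Together with (10), this yields
$$\Pi_A\Big(\operatorname{Lip}\Big(\sum_lw_l\psi_l\Big)>n^{-c}\Big)\le C\exp\big(-n^{\gamma^*-\eta-2c}/C\big)+\exp\big(-(n/2)^{\gamma^*}\big).$$
Choose $\eta+2c<\gamma^*-\gamma$ and apply Lemma 6. Since the sum vanishes on $A$, this proves (b).

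Finally, $\gamma^*\le1/2$ in this case. Apply Lemma 1 to $\Pi_A$ with $s=n^{\gamma'}$, where $\gamma<\gamma'<\gamma^*$. By (10) and Lemma 6, w.o.p. a most frequently sampled point of $A$ satisfies
$$(\mu_G(x)-\bar y_x)^2\le n^{\gamma'+\gamma^*+\eta-1+o(1)}.$$
The exponent is negative for small $\eta$. Applying (3) on $A$ completes the proof. ∎

## EC.5. Proof of Theorems 3 and 4

*Proof of Theorem 3(a).* Fix $\eta>0$ with $\bar\gamma+\eta<1-\lambda$. Apply a Chernoff bound to the exploration rounds between $n/2$ and $n$. W.o.p., every $x\in\mathcal X_{\lfloor n/2\rfloor}$ has $N_x\ge n^{1-\lambda-o(1)}$. By Theorem 1, $|\mu_G-\mu^*|\le n^{-c}$ on that set.

If $\mathcal X$ is finite, exploitation is therefore optimal w.o.p., and $\mathcal R_n=O(n^{1-\lambda})$.

In general, the regret of an exploitation round is w.o.p. at most
$$\Big(\max_{\mathcal X}\mu^*-\max_{\mathcal X_{\lfloor n/2\rfloor}}\mu^*\Big)+n^{-c}+\big(n^{\bar\gamma+\eta}/N_{x_{n+1}}\big)^{1/2}.$$
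The first term tends to zero by continuity and density. Over the first $n$ rounds, at most $|\mathcal X_n|$ queries are first visits. Over the other rounds, the last term sums to at most $2(n^{1+\bar\gamma+\eta}|\mathcal X_n|)^{1/2}=o(n)$. Exploration rounds and exceptional events contribute $O(n^{1-\lambda})$. ∎

*Proof of Theorem 3(c).* Condition on $\Theta$. Inequality (4), applied to the single surface, gives $N_x(\hat\theta(x)-\bar y_x)^2\le n^{o(1)}$. The posterior variance at $x$ is at most $\tau^2/N_x$. With (3), this gives the conclusion of Theorem 1 with $\bar\gamma=0$. The proof of (a) now applies. ∎

For the negative results, let $m_n$ count the first $n$ queries that lie outside a finite set $A$. Suppose the candidate sets contain $A$ from index $n_1$ onward.

**Lemma 7 (Trapping).** *Let $0<\gamma<1$, with $\gamma>1-\lambda$ unless $C_1=0$. Assume the following.*

*(i) For every policy on the candidate sets, w.o.p. either $m_n>n^\gamma$ or all maximizers of $\mu_G$ over the current candidate set lie in $A$.*

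*(ii) Some $a\in A$ has positive prior probability of being the unique maximizer of $\mu_G$ on each candidate set containing $A$.*

*Then, with positive probability, ∞-GP-TS queries $A$ in every exploitation round after $n_1$, and $m_n=o(n)$.*

*Proof.* Modify the policy so that it queries $a$ in the exploitation rounds numbered $n_1+1,\dots,n_0$. Let $F_n$ count the exploration rounds up to $n$. By a Chernoff bound, w.o.p. $F_n+n_1\le n^\gamma$.

The constants in (i) do not depend on the policy, and hence not on $n_0$. With probability at least $1-C/n_0$, the bound on $F_n$ and the event in (i) therefore hold for all $n\ge n_0$ under the modified policy. On this event, induction gives $m_n\le F_n+n_1\le n^\gamma$ for all $n\ge n_0$, and every exploitation round after $n_1$ queries $A$. Fix $n_0>C$.

The likelihood is positive, so every posterior is equivalent to the prior. By (ii), each prescribed query has positive conditional probability under the original policy. The two policies differ in only finitely many rounds. The law of the exploration indicators, queries and rewards under the modified policy is thus absolutely continuous with respect to the original law. The trapping event therefore has positive probability under both. ∎

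If $A$ contains no optimal point, Fatou's lemma gives $\liminf_n\mathcal R_n/n>0$. Under the hypotheses of Theorems 3(b) and 4, we can choose $\gamma<\gamma^*$ as required by Lemma 7. It remains to check (i) and (ii).

*Proof of Theorem 3(b).* Take $A=\{a\}$. Given $(w,\Theta)$, the prior law of $\mu_G$ on a grid is a nondegenerate Gaussian, which gives (ii).

By Theorem 2(a), w.o.p. on $\{m_n\le n^\gamma\}$ we have $\mu_G(a)\ge\mu^*(a)-n^{-c}$. Moreover, for every grid point $x\ne a$,
$$\mu_G(a)-\mu_G(x)\ge(1-\rho(x,a))\mu_G(a)-\big|\beta^\top(x-\rho(x,a)a)\big|-n^{-c}.$$
The number $1-\rho(x,a)$ is an eigenvalue of a $2\times2$ principal submatrix of $\rho(\mathcal X_n,\mathcal X_n)$. It is therefore at least $1/n^{o(1)}$. If $\beta=0$ and $\mu^*(a)>0$, the right side is positive for large $n$.

If $\mathcal X$ is finite, then $1-\rho(x,a)$ is bounded away from zero and the trend term is bounded. The right side is again positive once $M$ is large. This proves (i). ∎

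*Proof of Theorem 4.* Take $A=\{-\ell,\ell\}$ and $n_1=0$. The kriging weights are
$$k_+(x)=e^{\phi(\ell^2-x^2)}\frac{\sinh(2\phi\ell(\ell+x))}{\sinh(4\phi\ell^2)},\qquad k_-(x)=k_+(-x).$$
Indeed, these functions lie in the span of $\rho(\cdot,\pm\ell)$ and have the required endpoint values. Since $\coth>1$ on $(0,\infty)$, the logarithmic derivative of $k_+$ is positive on $(-\ell,\ell]$. Thus $0\le k_\pm\le1$.

Their sum is
$$k(x)=e^{\phi(\ell^2-x^2)}\frac{\cosh(2\phi\ell x)}{\cosh(2\phi\ell^2)}.$$
Using $\tanh t\le t$ for $t\ge0$, we obtain
$$k(x)-1\ge\log k(x)\ge\phi(1-2\phi\ell^2)(\ell^2-x^2)\ge c_0(\ell-|x|),$$
where $c_0>0$ depends only on $\ell$ and the prior.

Let $u\le v$ be the two values $\mu_G(\pm\ell)$, and let $k_v$ be the weight attached to $v$. Then
$$\mathcal K\mu_G(x)=v-(1-k_v(x))(v-u)+(k(x)-1)u+\beta\big(x-\ell k_+(x)+\ell k_-(x)\big).$$
The last term is uniformly Lipschitz and vanishes at both endpoints, so it is at most $C(\ell-|x|)$.

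Let $M>1$. By Theorem 2(b), w.o.p. on $\{m_n\le n^\gamma\}$ we have $u\le1-M$ and
$$\mu_G(x)\le v-\big(c_0(M-1)-C-n^{-c}\big)(\ell-|x|).$$
For large $M$, every maximizer is an endpoint. This proves (i).

For (ii), given $(w,\Theta)$, the prior law of $\mu_G$ is that of $\beta x+\|w\|_2\,\xi(x)$, where $\xi$ is a baseline GP on $\mathbb R$. Write
$$\xi=\xi(2\ell)\rho(\cdot,2\ell)+\xi^\perp,$$
with $\xi^\perp$ smooth and independent of $\xi(2\ell)$. The derivative of $\rho(\cdot,2\ell)$ is bounded below by a positive constant on $[-\ell,\ell]$. For sufficiently large $\xi(2\ell)$, the function $\mu_G$ is therefore strictly increasing. This gives (ii) with $a=\ell$. ∎

## EC.6. Verification of the Noise Examples

*Proof of Proposition 1.* Each listed density lies in $L^p$ for some $p>1$. The index is translation invariant, so in (i) we use the uncentered densities on $(0,\infty)$. Let $U$ be standard normal, with distribution function $\Phi$, and let $u=\sqrt{f_0}$.

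*Upper bounds.* By convexity,
$$D(\tau)\le\delta_H^2(f_0,\varphi_\tau*f_0)\le\mathbb E\|u-u(\cdot-\tau U)\|_2^2.$$
It suffices to show that $\|u-u(\cdot-t)\|_2^2\le Ct^r\log(2/t)$ for $0<t\le1$.

In (i), the explicit densities give
$$\int_0^tf_0\asymp t^r,\qquad \int_t^\infty(u')^2\le Ct^{r-2}\log(2/t).$$
Splitting the squared norm at $2t$ bounds it by $2\int_0^{2t}f_0+t^2\int_t^\infty(u')^2$, as required.

In (ii), the Weierstrass series is bounded and $(r/2)$-Hölder. For small $c$, the function $u$ is thus $\sqrt{\varphi_1}$ times a bounded $(r/2)$-Hölder function. The squared norm is at most $Ct^r$.

*Lower bounds.* Let $g\in\mathcal M_\tau$ have distribution function $F$, and put $h=\delta_H(f_0,g)$.

In (i), $F(0)\le h^2$, because $f_0$ vanishes on the negative axis. For any $\eta\in(0,1)$, Hölder's inequality gives
$$\Phi(z+1)=\mathbb E\big[\mathbf 1_{\{U\le z\}}e^{-U-1/2}\big]\le C_\eta\Phi(z)^{1-\eta}.$$
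Jensen's inequality then gives $F(\tau)\le C_\eta F(0)^{1-\eta}$. By (9),
$$c\tau^r\le\int_0^\tau f_0\le2F(\tau)+2h^2\le C_\eta h^{2(1-\eta)}.$$
Since $\eta$ is arbitrary, $D(\tau)\ge\tau^{r+o(1)}$.

In (ii), choose $k$ with $2^k\asymp\tau^{-1}\log(1/\tau)$. All integrals $\int\cos(ay)\cos(by)\varphi_1(y)\,dy$ are nonnegative, and they are at least $1/2$ when $a=b$. Hence $\int\cos(2^ky)f_0(y)\,dy\ge c2^{-kr/2}$. On the other hand, $|\int\cos(2^ky)g(y)\,dy|\le\exp(-\tau^24^k/2)$. Therefore
$$2h\ge\|f_0-g\|_1\ge c2^{-kr/2}-\exp(-\tau^24^k/2)=\tau^{r/2+o(1)}.\qquad∎$$
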